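# Orthogonal Residuals in Boosting for Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Grubb and Bagnell (2011) showed that boosting can minimize a non-smooth convex objective if the part of each gradient missed by the weak learner is carried into the next round. We give a simpler proof of this weak to strong guarantee. The carried residual is orthogonal to the step just taken. As a result, once an unrestricted final round is added in the analysis, the linearized regret of the algorithm is exactly that of ordinary gradient descent on the fitted directions. The textbook calculation then proves the strongly convex and convex cases together, with no projection error terms to estimate and no auxiliary sequence of iterates. The algorithm and step sizes are unchanged, and the bounds are slightly smaller than the original ones.

## 1. Introduction

Gradient boosting (Mason et al., 1999; Friedman, 2001) builds a predictor by fitting weak hypotheses to gradients of the training loss. On a non-smooth loss it can stall, because the weak learner may miss the same component of the gradient in every round. Grubb and Bagnell (2011) repaired this with the *residual projection* algorithm, which adds whatever was missed to the next target.

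Their main result (Theorems 6 and 7 of that paper) is that any positive edge then suffices. With one weak hypothesis per round, the average optimality gap is $O(\ln T/T)$ for strongly convex objectives and $O(1/\sqrt T)$ for convex ones. The method has since been extended to data streams (Hu et al., 2017) and to proximal steps (Fouillen et al., 2018).

The same mechanism is known in gradient compression as *error feedback* (Seide et al., 2014; Stich et al., 2018). The simplest analysis of it that we know for non-smooth objectives is that of Karimireddy et al. (2019, Theorem III), for a constant step size. It follows a sequence of virtual iterates and bounds the cost of returning to the real ones. Gao et al. (2025) describe this technique as essentially the only tool in use for classical error feedback. Recent non-smooth results concern different updates: Parshakova et al. (2026) store errors scaled by the step size, and Yang et al. (2026) use follow-the-regularized-leader.

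Both the original proof and the virtual iterate proof treat the algorithm as a perturbation of gradient descent, and then estimate the perturbation. We replace these estimates by an identity. It rests on a fact familiar from matching pursuit (Mallat and Zhang, 1993): a projection is orthogonal to what it leaves behind.

Sections 2 and 3 set out the problem and compare the arguments. Section 4 states the results, and Appendix A contains the entire proof of the main one. For completeness, Appendix B treats the companion *repeated projection* algorithm. We do not revisit Grubb and Bagnell's results on smooth objectives or on classification edges.

## 2. Function Space Setting

We work in a real Hilbert space. For boosting this is the empirical $L^2$ space, with $\langle f,g\rangle=\frac1N\sum_{i=1}^N\langle f(z_i),g(z_i)\rangle$ over training inputs $z_i$.

Let $\mathcal R$ be a convex functional on a set $\mathcal F$, with minimizer $f^*$. If $\mathcal R$ is $\lambda$-strongly convex, each subgradient $\nabla$ at $f$ satisfies

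$$
\mathcal R[f]-\mathcal R[f^*]\le\langle\nabla,f-f^*\rangle-\frac\lambda2\|f-f^*\|^2. \tag{1}
$$

Plain convexity is the case $\lambda=0$.

As in the original analysis, the iterates $f_0,\dots,f_T$ are understood to lie in $\mathcal F$, where subgradients exist and have norm at most $G$. We write

$$
x_t=f_t-f^*,\qquad \epsilon_t=\mathcal R[f_t]-\mathcal R[f^*]\ge0 .
$$

## 3. Restricted Gradient Steps

Given a target $v$, the weak learner picks from a restriction set $\mathcal H$ a direction $u$ maximizing $\langle v,u\rangle/\|u\|$. If $\mathcal H$ is closed under scaling, it may minimize $\|v-u\|$ instead. The fitted vector is

$$
\Pi(v)=\frac{\langle v,u\rangle}{\|u\|^2}\,u,\qquad \Pi(0)=0.
$$

**Definition 1** (Grubb and Bagnell, 2011). The set $\mathcal H$ has *edge* $\gamma\in(0,1]$ if each target $v\neq0$ admits a nonzero $u\in\mathcal H$ with $\langle v,u\rangle\ge\gamma\|v\|\|u\|$ or with $\|v-u\|^2\le(1-\gamma^2)\|v\|^2$.

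Throughout, put

$$
c=\frac2{\gamma^2},\qquad \rho=\sqrt{1-\gamma^2}\le1-\frac1c .
$$

The second alternative in Definition 1 implies the first, since it gives $2\langle v,u\rangle\ge\|u\|^2+\gamma^2\|v\|^2\ge2\gamma\|u\|\|v\|$. By the first, the line through $u$ passes within $\rho\|v\|$ of $v$, and either selection rule finds a line at least as close. Hence $h=\Pi(v)$ satisfies

$$
v-h\perp h,\qquad \|v-h\|\le\rho\|v\|. \tag{2}
$$

We use nothing else about the weak learner.

> **Algorithm 1. Residual projection** (Grubb and Bagnell's Algorithm 3)
>
> **Given:** $f_0$ and step sizes $\eta_1,\dots,\eta_T$. Set $\Delta_0=0$.
>
> **For** $t=1,\dots,T$:
> 1. Take a subgradient $\nabla_t$ at $f_{t-1}$ and set $v_t=\Delta_{t-1}+\nabla_t$.
> 2. Set $h_t=\Pi(v_t)$ and $\Delta_t=v_t-h_t$.
> 3. Set $f_t=f_{t-1}-\eta_th_t$.

### 3.1 Relationship to Previous Analyses

The earlier proofs and ours share two ingredients. One is a norm bound coming from the contraction in (2). The other is the gradient descent calculation of Zinkevich (2003) and Hazan et al. (2007). The proofs differ in what else they need.

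Grubb and Bagnell sum the discrepancies $\nabla_t-h_t$ by parts. This leaves a sum of cross terms $\eta_t\langle h_t,\Delta_t\rangle$, which they bound through norms, and a boundary term, which they absorb by completing a square. The absorption is done separately for each step size schedule. We keep their summation by parts and their norm recursion. Our contribution is to observe that every cross term is zero and that an added round removes the boundary term. What remains is an exact reduction, valid for any step sizes.

Karimireddy et al. introduce, in our notation, the virtual iterates $\tilde f_t=f_t-\eta\Delta_t$. These move along $\nabla_t$, but $\nabla_t$ is a subgradient at $f_{t-1}$. The mismatch $\langle\nabla_t,f_{t-1}-\tilde f_{t-1}\rangle$ must therefore be bounded in every round. For the decreasing step sizes in Grubb and Bagnell's theorems, the sequence $\tilde f_t=f_t-\eta_t\Delta_t$ also drifts:

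$$
\tilde f_t=\tilde f_{t-1}-\eta_t\nabla_t+(\eta_{t-1}-\eta_t)\Delta_{t-1}.
$$

Our proof has no second sequence, so neither the mismatch nor the drift arises.

Virtual iterates do have wider scope, since they handle compression maps that are not projections. In Algorithm 1, however, orthogonality is built into the update and costs no assumption. Projection geometry has also been used in error feedback by Moayedikia (2026), to bound the stored error of a momentum method.

## 4. Convergence Analysis

In all statements, $\mathcal H$ has edge $\gamma$, subgradients have norm at most $G$, and $T\ge1$.

### 4.1 Residual Projection

The main result has a strongly convex case and a convex case.

**Theorem 1.** *Let $\mathcal R$ be $\lambda$-strongly convex with $\lambda>0$. Algorithm 1 with $\eta_t=1/(\lambda t)$ satisfies*

$$
\frac1T\sum_{t=0}^T\epsilon_t\le\frac{c^2G^2}{2\lambda T}\Big(1+\ln T+\frac1T\Big).
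$$

**Theorem 2.** *Let $\mathcal R$ be convex, and suppose $\|f_t-f^*\|\le F$ for $0\le t\le T$. Algorithm 1 with $\eta_t=1/\sqrt t$ satisfies*

$$
\frac1T\sum_{t=0}^T\epsilon_t\le\frac{F^2}{2\sqrt T}+\frac{c^2G^2}{\sqrt T}.
$$

These imply Grubb and Bagnell's Theorems 6 and 7, whose right-hand sides are

$$
\frac{2c^2G^2}{\lambda T}\Big(1+\ln T+\frac2T\Big)
\qquad\text{and}\qquad
\frac{F^2}{2\sqrt T}+\frac{c^2G^2}{\sqrt T}+\frac{c^2G^2}{2T^{3/2}}.
$$

Our sums include both $f_0$ and $f_T$, so it does not matter whether each round's gap is measured before or after its update.

One hypothesis needs a correction. The original statements introduce $F$ as a bound on $\|f\|$, whereas the original proofs use it as a bound on $\|f_t-f^*\|$. We adopt the second meaning, because the printed inequalities are false under the first (Appendix C). If only $\|f\|\le F$ on $\mathcal F$ is known, our results apply with $2F$ in place of $F$.

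The proof (Appendix A) starts from the observation that a step along $h_t$ does not change the inner product of $\Delta_t$ with $f-f^*$. The residual therefore contributes the same amount to the regret whether it is counted now or one round later, and postponing it is free.

One more use of orthogonality improves the dependence on the edge from $\gamma^{-4}$ to $\gamma^{-2}$. This is the order that Karimireddy et al. obtain for constant steps.

**Corollary 1.** *Theorems 1 and 2 hold with $2c$ in place of $c^2$.*

### 4.2 Repeated Projection

Grubb and Bagnell's other non-smooth algorithm fits $t$ weak hypotheses in round $t$ and discards the remaining error.

> **Algorithm 2. Repeated projection** (Grubb and Bagnell's Algorithm 2)
>
> **Given:** $f_0$ and step sizes $\eta_1,\dots,\eta_T$.
>
> **For** $t=1,\dots,T$:
> 1. Take a subgradient $\nabla_t$ at $f_{t-1}$.
> 2. Starting from $\nabla_t$, apply the map $e\mapsto e-\Pi(e)$ a total of $t$ times to obtain $e_t$.
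> 3. Set $f_t=f_{t-1}-\eta_t(\nabla_t-e_t)$.

Their pseudocode omits the projection coefficient from the update in step 2. We include it, as their analysis requires.

**Theorem 3.** *Let $\mathcal R$ be $\lambda$-strongly convex with $\lambda>0$. Algorithm 2 with $\eta_t=2/(\lambda t)$ satisfies*

$$
\frac1T\sum_{t=1}^T\epsilon_t\le\frac{G^2}{\lambda T}\Big(1+\ln T+\frac{1-\gamma^2}{\gamma^2}\Big).
$$

**Theorem 4.** *Let $\mathcal R$ be convex, and suppose $\|f_t-f^*\|\le F$ for $0\le t\le T$. Algorithm 2 with $\eta_t=1/\sqrt t$ satisfies*

$$
\frac1T\sum_{t=1}^T\epsilon_t\le\frac{F^2}{2\sqrt T}+\frac{G^2}{\sqrt T}+\frac{2FG}{T}\cdot\frac{1-\gamma^2}{\gamma^2}.
$$

These are their Theorems 4 and 5, the latter with a factor $1/T$ in the last term that is missing from its printed statement. Our proof (Appendix B) follows theirs, except that it pairs each error with the iterate after the step. This yields the stated constant in Theorem 3, where the original calculation loses a factor of four.

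## Appendix A. Residual Projection Results

**Theorems 1 and 2 (restated).** *Under their respective hypotheses, Algorithm 1 satisfies*

$$
\sum_{t=0}^T\epsilon_t\le\frac{c^2G^2}{2\lambda}\Big(1+\ln T+\frac1T\Big)
\qquad\text{and}\qquad
\sum_{t=0}^T\epsilon_t\le\Big(\frac{F^2}2+c^2G^2\Big)\sqrt T .
$$

*Proof.* For the analysis only, add a round $n=T+1$ that takes $h_n=v_n$, with a step size $\eta_n>0$ chosen below. This leaves $f_0,\dots,f_T$ unchanged and gives $\Delta_n=0$. We never evaluate $\mathcal R$ at $f_n$.

Since $\Delta_t\perp h_t$, we have $\langle\Delta_t,x_{t-1}\rangle=\langle\Delta_t,x_t\rangle$. Together with $\nabla_t-h_t=\Delta_t-\Delta_{t-1}$, this gives

$$
\sum_{t=1}^n\langle\nabla_t-h_t,x_{t-1}\rangle
=\sum_{t=1}^n\big(\langle\Delta_t,x_t\rangle-\langle\Delta_{t-1},x_{t-1}\rangle\big)=0. \tag{3}
$$

Also $\|v_1\|\le G$ and $\|v_{t+1}\|\le(1-1/c)\|v_t\|+G$ by (2), so by induction $\|h_t\|\le\|v_t\|\le cG$.

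The rest is the usual gradient descent calculation. Sum (1), replace $\nabla_t$ by $h_t$ using (3), and expand $\|x_t\|^2=\|x_{t-1}-\eta_th_t\|^2$. With the convention $1/\eta_0=0$,

$$
\begin{aligned}
2\sum_{t=0}^T\epsilon_t
&\le\sum_{t=1}^n\big(2\langle h_t,x_{t-1}\rangle-\lambda\|x_{t-1}\|^2\big)\\
&=\sum_{t=1}^n\Big(\frac{\|x_{t-1}\|^2-\|x_t\|^2}{\eta_t}-\lambda\|x_{t-1}\|^2+\eta_t\|h_t\|^2\Big)\\
&\le\sum_{t=1}^n\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}-\lambda\Big)\|x_{t-1}\|^2+c^2G^2\sum_{t=1}^n\eta_t .
\end{aligned} \tag{4}
$$

For Theorem 1, take $\eta_n=1/(\lambda n)$. The first sum in the last line vanishes, and $\sum_{t\le n}\eta_t\le(1+\ln T+1/T)/\lambda$.

For Theorem 2, take $\lambda=0$ and $\eta_n=\eta_T$. The first sum is at most $F^2\sqrt T$, and $\sum_{t\le n}\eta_t\le(2\sqrt T-1)+\eta_T\le2\sqrt T$. ∎

**Corollary 1 (restated).** *Both bounds hold with $2c$ in place of $c^2$.*

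*Proof.* By Pythagoras,

$$
\|h_t\|^2+\|\Delta_t\|^2-\|\Delta_{t-1}\|^2=\|v_t\|^2-\|v_t-\nabla_t\|^2\le2\langle v_t,\nabla_t\rangle\le2cG^2 .
$$

Multiply by $\eta_t$ and sum over $t\le n$. The residuals contribute $\sum_{t<n}(\eta_t-\eta_{t+1})\|\Delta_t\|^2\ge0$, so $\sum_t\eta_t\|h_t\|^2\le2cG^2\sum_t\eta_t$. Use this in the last step of (4). ∎

## Appendix B. Repeated Projection Results

**Theorems 3 and 4 (restated).** *Under their respective hypotheses, Algorithm 2 satisfies*

$$
\sum_{t=1}^T\epsilon_t\le\frac{G^2}\lambda\Big(1+\ln T+\frac{\rho^2}{\gamma^2}\Big)
\qquad\text{and}\qquad
\sum_{t=1}^T\epsilon_t\le\Big(\frac{F^2}2+G^2\Big)\sqrt T+c\rho^2FG .
$$

*Proof.* By (2), $\|e_t\|\le\rho^tG$. Add a round $n=T+1$ with $e_n=0$. Taking squared norms in $x_t-\eta_te_t=x_{t-1}-\eta_t\nabla_t$ and applying (1) gives

$$
\epsilon_{t-1}\le\frac{\|x_{t-1}\|^2-\|x_t\|^2}{2\eta_t}-\frac\lambda2\|x_{t-1}\|^2+\frac{\eta_tG^2}2+\langle e_t,x_t\rangle. \tag{5}
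$$

For Theorem 3, take $\eta_n=2/(\lambda n)$. Since $\langle e_t,x_t\rangle\le\frac\lambda4\|x_t\|^2+\frac1\lambda\|e_t\|^2$,

$$
\epsilon_{t-1}\le\frac\lambda4\big((t-2)\|x_{t-1}\|^2-(t-1)\|x_t\|^2\big)+\frac{G^2}\lambda\Big(\frac1t+\rho^{2t}\Big).
$$

Sum over $t=2,\dots,n$. The first part telescopes to a nonpositive number, while $\sum1/t\le1+\ln T$ and $\sum\rho^{2t}\le\rho^2/\gamma^2$.

For Theorem 4, take $\lambda=0$ and $\eta_n=\eta_T$, and sum (5) over $t=2,\dots,n$. Regrouped as in (4), the distance terms total at most $F^2\sqrt T/2$. The step sizes sum to at most $2\sqrt T$. The error terms total at most $FG\sum_{t=2}^T\rho^t\le FG\rho^2/(1-\rho)\le c\rho^2FG$. ∎

## Appendix C. The Meaning of $F$

We show that Grubb and Bagnell's Theorems 5 and 7 fail if $F$ bounds only $\|f\|$.

Take one training point, so that the space is $\mathbb R$. Let $\mathcal F=[-20,20]$, $\mathcal H=\{-1,1\}$ and $\mathcal R[f]=|f+20|$. Then $F=20$, $G=\gamma=1$, $c=2$ and $f^*=-20$.

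Start at $f_0=20$ and run $T=100$ rounds with $\eta_t=1/\sqrt t$. Every projection is exact, so both algorithms produce

$$
f_t=20-\sum_{s=1}^ts^{-1/2}\in[\,20-2\sqrt t,\;20\,]\subset\mathcal F .
$$

By concavity of the square root, the average gap is at least $40-2\sqrt{50.5}>25$. The printed bounds are $20.1$ and $20.402$, respectively.
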